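\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}
\title{Sharp run-length guarantees for $p$-value charts under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control charts built from $p$-values have guaranteed in-control run lengths even when nothing is known about temporal dependence. Nguyen and Wang showed that the rule $P_t\le\alpha$ needs, on average, at least $k/(2\alpha)+1/2$ steps to raise $k$ false alarms. They applied the same bound to exponentially weighted moving average (EWMA) charts. Under their assumption of super-uniformity alone, we determine the worst case. For the Shewhart rule we find the exact minimum for all $\alpha$ and $k$; it equals $k/(2\alpha)+k/2$ when $1/\alpha$ is an integer. For all of their time-homogeneous power-mean EWMA charts, and all $k$, we identify the worst case up to an additive constant that does not depend on the control limit. The leading coefficient is the value of a packing problem, which we solve for the first alarm of the arithmetic EWMA at every smoothing weight $\lambda$. For $\lambda\le1/2$, the leading term of the earlier guarantee is multiplied by $(2-\lambda)/\lambda$, and this factor is optimal. For $1/2<\lambda<3/4$, the solution has infinitely many trigonometric branches.
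\end{abstract}

\section{Introduction}

In statistical process control (SPC), a chart is usually calibrated through its average run length (ARL), the expected time to an alarm while the process is in control (IC). For the charts of \citet{Shewhart}, and for the exponentially weighted moving average (EWMA) charts of \citet{Roberts}, this calibration normally rests on a model for the joint law of the monitored statistics. Such a model is hard to justify when the data are serially dependent.

\citet{NW} showed that charting $p$-values removes the need for it. Suppose only that each $P_t$ is super-uniform when the process is IC. For the rule that signals when $P_t\le\alpha$, their Propositions 1 and 3 bound the $k$-ARL, that is, the expectation of the time $R_k$ of the $k$th alarm:
\begin{equation}
\EE_0R_k\ge(\nu+1)\Bigl(1-\frac{\alpha\nu}{2k}\Bigr)\ge\frac{k}{2\alpha}+\frac12,\qquad\nu=\lfloor k/\alpha\rfloor.\label{eq:NW}
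\end{equation}
They also use the merging functions of \citet{VW} to rescale an EWMA of $p$-values into a super-uniform sequence, to which (\ref{eq:NW}) applies in turn. The resulting guarantee does not depend on the amount of smoothing.

Subsequent work has examined the meaning of such guarantees. \citet{RamdasA} characterises ARL-valid rules by means of e-detectors. \citet{RamdasB} studies the fixed-horizon inequality $\PP_0(R_1\le n)\le\alpha n$, and notes in Section 3 of that paper that the case $k=1$ of (\ref{eq:NW}) is the best bound that it implies. To our knowledge, the worst case under super-uniformity alone has not been determined for $k\ge2$, or for any EWMA chart.

In this work we treat both problems, with no added assumption. We first show that (\ref{eq:NW}) is not attained for any $k\ge2$, and replace it by the exact minimum. This gain is additive. For EWMA charts the leading term itself improves. With control limit $h$, the worst-case $k$-ARL is $\kappa_k/(2h)$ up to an explicit bounded error, where $\kappa_k$ is the value of a packing problem that does not involve $h$. We bound $\kappa_k$ on both sides in general, and evaluate $\kappa_1$ for the arithmetic EWMA at every smoothing weight. For instance, with weight $0.1$ and $\alpha=0.01$, the guaranteed ARL rises from $50.5$ to $913.5$, and no guarantee above $950.5$ is possible.

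Section 2 gives the setup and the results. Section 3 applies them to calibration, and Section 4 concludes. The proofs are collected in the Appendix.

\section{Main results}

\subsection{Technical setup}

Write $\PP_0$ and $\EE_0$ for IC probability and expectation. A sequence $(P_t)_{t\ge1}$ of $[0,1]$-valued random variables is super-uniform if
\begin{equation}
\PP_0(P_t\le x)\le x\quad\text{for all }x\ge0\text{ and }t\ge1.\label{eq:SU}
\end{equation}
Let $\mathcal S$ be the class of all joint laws that satisfy (\ref{eq:SU}). For a given chart, $R_k$ is the time of the $k$th alarm, and is infinite if there is none. As in \citet{NW}, charts are not restarted after an alarm.

Throughout, $U$ is uniform on $(0,1)$ and $[x]_+=\max\{x,0\}$. For $\rho\in(0,1]$, put
\begin{equation}
L(\rho)=\EE\lceil U/\rho\rceil=\sum_{m\ge0}[1-\rho m]_+=\frac1{2\rho}+\frac12+\frac{\rho\eta(1-\eta)}2,\label{eq:L}
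\end{equation}
where $\eta$ is the fractional part of $1/\rho$. The function $L$ is continuous and strictly decreasing. The middle expression in (\ref{eq:NW}) is $L(\alpha/k)$.

\subsection{The exact worst-case $k$-ARL of the Shewhart rule}

The proof of (\ref{eq:NW}) applies Markov's inequality at each horizon separately. When $k\ge2$ these inequalities cannot all be tight, since $k$ alarms occupy $k$ distinct times. Treating the horizons in blocks of length $k$ gives the exact answer, also for monitoring periods of finite length.

\begin{prop}\label{prop:shewhart}
Let $\alpha\in(0,1]$ and $k\ge1$, and signal whenever $P_t\le\alpha$. For every $n\in\mathbb N\cup\{\infty\}$,
\[
\min_{\mathcal S}\EE_0\min\{R_k,n\}=\EE\min\{k\lceil U/\alpha\rceil,n\}.
\]
One sequence, with exactly uniform marginals, attains the minimum for all $n$. In particular,
\[
\min_{\mathcal S}\EE_0R_k=kL(\alpha)\ge\frac{k}{2\alpha}+\frac k2.
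\]
\end{prop}

Since $kL(\alpha)=\sum_{m\ge0}[1-\alpha\lfloor m/k\rfloor]_+$, the minimum strictly exceeds $L(\alpha/k)$ for every $k\ge2$ and every $\alpha$.

The result has a classical relative in scheduling. Regard outcomes as jobs that need $k$ units of service, with capacity $\alpha$ per period. The formula for $\EE_0R_k$ is then a probabilistic analogue of the theorem of \citet{McN} that preemption does not reduce mean completion time on identical machines. Our proof is direct.

\subsection{Exponentially weighted moving average charts}

Fix $\lambda\in(0,1)$ and $r>-1$ with $r\ne0$. Write $q=1-\lambda$, and $w_j=\lambda q^j$ for $j\ge0$. We consider the statistic
\begin{equation}
M_1=P_1,\qquad M_t=\bigl(\lambda P_t^r+qM_{t-1}^r\bigr)^{1/r}\quad(t\ge2),\label{eq:chart}
\end{equation}
and signal whenever $M_t\le h$, where $h\in(0,1)$.

This covers both time-homogeneous power-mean charts of \citet{NW}. Their chart $\tilde Q^{(r)}_{\lambda,t}$ is $aM_t$, where $a=(1+r)^{1/r}$ if $r<1$ or $\lambda\le1/(1+r)$, and $a=\lambda^{-1/r}$ otherwise. Their chart $\bar Q^{(r)}_{\lambda,t}$, defined for $r\ge1$, is $aM_t$ with $a=\lambda^{-1/r}$. Running either at level $\alpha$ amounts to taking $h=\alpha/a$.

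\subsubsection{Reduction to a packing problem}

An alarm of (\ref{eq:chart}) uses small $p$-values from many time points, while (\ref{eq:SU}) limits the supply of small values at each time point. To express this, call a sequence $(X_j)_{j\ge0}$ of $(0,\infty)$-valued random variables a \emph{packing} if
\begin{equation}
\sum_{j\ge0}\PP(X_j\le x)\le x\quad\text{for all }x\ge0.\label{eq:pack}
\end{equation}
Put $\MM(x_0,x_1,\dots)=(\sum_jw_jx_j^r)^{1/r}$. Call a number $c$ \emph{feasible} if some packing satisfies
\begin{equation}
\MM(X_i,X_{i+1},\dots)\le c\quad\text{a.s., for }i=0,\dots,k-1.\label{eq:feas}
\end{equation}
Let $\kappa_k=\kappa_k(\lambda,r)$ be the infimum of the feasible numbers. Proposition \ref{prop:bounds} below shows that $1\le\kappa_k<\infty$.

The initialisation $M_1=P_1$ costs a fixed number of time steps. With $\bar r=\max\{1,r\}$, set
\[
b=\lambda^{1/\bar r}\bigl(1-q^{1/(1+\bar r)}\bigr)^{-1-1/\bar r}-1>0.
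\]
For $r\le1$ this is $b=2\sqrt q/(1-\sqrt q)$.

\begin{prop}\label{prop:ewma}
For the chart (\ref{eq:chart}), every $k\ge1$ and every $h\in(0,1)$,
\begin{equation}
L(h/\kappa_k)-b\le\inf_{\mathcal S}\EE_0R_k\le L(h/\kappa_k)+k-1.\label{eq:main}
\end{equation}
Moreover, under (\ref{eq:SU}), $\PP_0(R_k\le n)\le h(n+b)/\kappa_k$ for every $n\ge1$.
\end{prop}

The width of the interval in (\ref{eq:main}) does not depend on $h$, so the leading term $\kappa_k/(2h)$ is optimal. If we put $\lambda=1$ in the definitions, then $\kappa_k=k$ and $b=0$, and the lower bound becomes (\ref{eq:NW}).

\subsubsection{Explicit bounds}

For a positive random variable $Y$, write $\|Y\|_r=(\EE Y^r)^{1/r}$. Put $K=k-1+1/\lambda$. Let $J$ and $V$ be independent of $U$, with
\[
\PP(J=j)=w_j,\qquad\PP(V=j)=q^{[j-k+1]_+}/K\qquad(j\ge0).
\]
When $k=1$, the two laws agree.

\begin{prop}\label{prop:bounds}
For all $\lambda$, $r$ and $k$ as above, $\kappa_k\ge1$ and
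\[
\frac{K}{(1+r)^{1/r}}\le\|V+U\|_r\le\kappa_k\le\|J+k\|_r.
\]
Suppose further that either $r\ge1$ and $\lambda\le1/(1+r)$, or $0<r<1$ and $r\sum_{j\ge0}q^j(j+1)^{r-1}\ge2$. Then
\begin{equation}
\kappa_1=\|J+U\|_r=\Bigl\{\frac{\lambda^2}{1+r}\sum_{j\ge1}q^{j-1}j^{1+r}\Bigr\}^{1/r}.\label{eq:power}
\end{equation}
\end{prop}

For each $r>0$, the further condition holds for all sufficiently small $\lambda$. Combining the last two propositions, whenever $r<1$ or $\lambda\le1/(1+r)$, the chart $\tilde Q^{(r)}_{\lambda,t}$ at level $\alpha$ satisfies
\begin{equation}
\EE_0R_k\ge\frac{k-1+1/\lambda}{2\alpha}+\frac12-b.\label{eq:simple}
\end{equation}
Thus smoothing replaces $k$ in the leading term of (\ref{eq:NW}) by at least $k-1+1/\lambda$.

\subsubsection{The arithmetic EWMA}

For $r=1$ and $k=1$, the packing problem can be solved at every $\lambda$. When $1/2<\lambda<3/4$, define
\[
s=\sqrt q,\qquad\theta=\arccos\frac1{2s},\qquad d=\Bigl\lceil\frac\pi\theta\Bigr\rceil-4,\qquad u=\frac{\cos\{(d+2)\theta/2\}}{s\cos(d\theta/2)}.
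\]

\begin{prop}\label{prop:arith}
For $r=1$,
\[
\kappa_1=\begin{cases}
1/\lambda-1/2, & 0<\lambda\le1/2,\\[2pt]
1+s^{d+2}\,(1/\lambda-u), & 1/2<\lambda<3/4,\\[2pt]
1, & 3/4\le\lambda<1.
\end{cases}
\]
\end{prop}

For $\lambda\le1/2$, the chart $\tilde Q^{(1)}_{\lambda,t}$ has $h=\alpha/2$. Its worst-case ARL is therefore
\[
\inf_{\mathcal S}\EE_0R_1=\frac{2-\lambda}{\lambda}\cdot\frac1{2\alpha}+O(1)\qquad(\alpha\to0).
\]
The factor $(2-\lambda)/\lambda$ is at least $3$ and is unbounded as $\lambda\to0$. It is also the factor by which an EWMA reduces the variance of independent observations in steady state, although no independence is assumed here.

In the middle range, the index $d$ changes at the points $\lambda=1-\{4\cos^2(\pi/N)\}^{-1}$, $N=5,6,\dots$, which accumulate at $3/4$. At these points $u=1$ and $\kappa_1=1+q^{N/2}/\lambda$. For example, $\kappa_1=19/18$ at $\lambda=2/3$.

Two tools in the proof come from the study of a fixed, finite collection of dependent variables. The extremal packings are completed using joint mixability \citep{WW}, a notion that also underlies the sharpness results of \citet{VW}. The lower bound in the middle range uses an additive certificate $\sum_jf(x_j)$, in the manner of \citet{EP} and \citet{VWW}. In those works each coordinate has its own marginal constraint. In (\ref{eq:pack}), infinitely many lags share one constraint, and its division between them has to be optimised as well.

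\section{Example applications}

Table \ref{tab} evaluates (\ref{eq:main}) for $\tilde Q^{(1)}_{\lambda,t}$ at $\alpha=0.01$, so that $h=0.01\max\{1/2,\lambda\}$. The entries come from the formulas above, and the two new bounds are rounded outwards.

\begin{table}[ht]
\caption{Worst-case IC ARL of the arithmetic EWMA chart at $\alpha=0.01$.}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$\lambda$ & $\kappa_1$ & bound (\ref{eq:NW}) & lower bound in (\ref{eq:main}) & upper bound in (\ref{eq:main})\\
\hline
0.05 & 19.5 & 50.5 & 1873.5 & 1950.5\\
0.1 & 9.5 & 50.5 & 913.5 & 950.5\\
0.2 & 4.5 & 50.5 & 433.5 & 450.5\\
0.5 & 1.5 & 50.5 & 145.6 & 150.5\\
0.6 & 1.189 & 50.5 & 96.1 & 99.6\\
2/3 & 19/18 & 50.5 & 76.9 & 79.7\\
0.9 & 1 & 50.5 & 55.1 & 56.1\\
\hline
\end{tabular}
\end{table}

The bounds can also be inverted. By (\ref{eq:L}) and (\ref{eq:main}), a $k$-ARL of at least $A\ge1$ is guaranteed whenever $h\le\kappa_k/(2A+2b-1)$. Take $A=370$, $k=r=1$ and $\lambda=0.1$. Calibration by (\ref{eq:NW}) gives $h=1/1478\approx0.00068$. Our results allow $h=0.0116$, which is $17$ times larger, and show that no limit above $9.5/739\approx0.0129$ is valid for all of $\mathcal S$. A larger limit can only bring alarms forward, so the guarantee is retained and detection is at least as fast on every sample path.

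The gain extends to negative exponents. \citet{NW} simulate $\tilde Q^{(r)}_{\lambda,t}$ with $r=-0.9$, $\lambda=1/2$ and $\alpha=0.05$, for which (\ref{eq:NW}) guarantees an ARL of $10.5$. The power-mean inequality gives $1\le\kappa_1(1/2,-0.9)\le\kappa_1(1/2,1)=3/2$. Hence the worst-case ARL of this chart lies between $124$ and $195$.

\section{Concluding remarks}

Under super-uniformity alone, we have found the worst-case $k$-ARL of the Shewhart rule exactly, and that of the power-mean EWMA charts up to an additive constant. For EWMA charts, first making the statistic a $p$-value and then applying the Shewhart bound can lose an arbitrarily large factor. The limits obtained here remain worst-case limits, and may be very conservative for nearly independent $p$-values.

We have not evaluated $\kappa_k$ in closed form for all parameters. In particular, for $k\ge2$ or $r<0$ we give its variational description and two-sided bounds. When $r\le1$ we have $\|J+k\|_r\le K$, so the bounds of Proposition \ref{prop:bounds} are within a factor $(1+r)^{1/r}$ of each other. Closing this gap is a natural next problem, as is choosing $\lambda$ and $r$ to minimise detection delay at a given worst-case ARL.

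\section*{Appendix}

\subsection*{Auxiliary results}

We use the following result of \citet[Thm.~3.2]{WW}.

\begin{thm}\label{thm:WW}
Consider finitely many distributions with means $\mu_i$, whose supports are bounded intervals $[\underline x_i,\overline x_i]$. Suppose that they have densities that are all nonincreasing, or all nondecreasing, on these intervals. If
\[
\min\Bigl\{\sum_i(\mu_i-\underline x_i),\ \sum_i(\overline x_i-\mu_i)\Bigr\}\ge\max_i(\overline x_i-\underline x_i),
\]
then there are random variables with these distributions whose sum is a.s.\ constant.
\end{thm}

We need it for countably many summands.

\begin{lem}\label{lem:mix}
Let $G_j:[0,1]\to[0,\infty)$, $j\ge0$, be continuous and strictly increasing, with $\sum_jG_j(1)<\infty$. Put $\ell_j=G_j(1)-G_j(0)$. Suppose that either
\begin{enumerate}
\item[(a)] every $G_j$ is convex and $\sum_j\{\EE G_j(U)-G_j(0)\}\ge\max_j\ell_j$, or
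\item[(b)] every $G_j$ is concave and $\sum_j\{G_j(1)-\EE G_j(U)\}\ge\max_j\ell_j$.
\end{enumerate}
Then there are uniform variables $U_j$ such that $\sum_jG_j(U_j)=\sum_j\EE G_j(U)$ a.s.
\end{lem}

\begin{proof}
Choose $m\ge1$ with $\sum_{j\ge m}\ell_j\le\max_j\ell_j$, and let $G=\sum_{j\ge m}G_j$. In case (a), the variables $G_0(U),\dots,G_{m-1}(U),G(U)$ have convex quantile functions, and hence nonincreasing densities. Each mean is at most the midpoint of its support. So the first sum in Theorem \ref{thm:WW} is the smaller one, and the condition of that theorem holds. Case (b) is symmetric. Invert the quantile functions in the resulting coupling to obtain $U_0,\dots,U_m$, and set $U_j=U_m$ for $j>m$.
\end{proof}

We also use two elementary facts. First,
\begin{equation}
\MM(x_0,x_1,\dots)=\{\lambda x_0^r+q\,\MM(x_1,x_2,\dots)^r\}^{1/r}.\label{eq:rec}
\end{equation}
This is the update in (\ref{eq:chart}), and it is increasing in both arguments for either sign of $r$.

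Second, a packing a.s.\ has finitely many terms in each bounded interval. Thus it, or any of its tails, can be sorted into nondecreasing order, and sorting preserves (\ref{eq:pack}). Sorting a sequence does not increase its value of $\MM$: since the $w_j$ decrease, the sorted order maximises $\sum_jw_j\mathbf 1\{x_j\le x\}$ for every $x$.

\subsection*{Proofs of the main results}

\subsubsection*{Proof of Proposition \ref{prop:shewhart}}

Let $N_m$ be the number of alarms up to time $m\ge0$. At most one alarm occurs at each time, so $R_k\le m+j$ implies $N_m\ge k-j$. Hence
\[
\sum_{j=0}^{k-1}\PP_0(R_k\le m+j)\le\sum_{l=1}^k\PP_0(N_m\ge l)\le\EE_0N_m\le\alpha m.
\]
Take $m=ik$, where $i\ge0$. The average of $\PP_0(R_k>ik+j)$ over $0\le j<k$ is then at least $[1-\alpha i]_+$. These probabilities are nonincreasing in $j$, so the same holds for their average over $0\le j<l$, for each $1\le l\le k$.

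With $T=\lceil U/\alpha\rceil$, we have $\PP(kT>ik+j)=[1-\alpha i]_+$ for $0\le j<k$. Summing over blocks, of which the last may be incomplete, gives
\[
\EE_0\min\{R_k,n\}=\sum_{0\le m<n}\PP_0(R_k>m)\ge\sum_{0\le m<n}\PP(kT>m)=\EE\min\{kT,n\}.
\]

For equality, let $P_t$ be the fractional part of $U-\alpha(\lceil t/k\rceil-1)$. Each $P_t$ is uniform, and $P_t\le\alpha$ at the $k$ times with $\lceil t/k\rceil=T$. Thus $R_k\le kT$. \qed

\subsubsection*{Proof of Proposition \ref{prop:ewma}}

\emph{Lower bound.} We first replace the initial value by an artificial past. Put $\sigma=q^{1/(1+\bar r)}$ and $\gamma_j=\{(1-\sigma)/\lambda\}^{1/\bar r}\sigma^{-j}$ for $j\ge0$. Geometric summation gives
\[
\sum_jw_j\gamma_j^{\bar r}=1,\qquad\sum_j\gamma_j^{-1}=b+1.
\]
Since $r\le\bar r$, the power-mean inequality gives $\MM(\gamma_0,\gamma_1,\dots)\le1$. Define $P'_t=P_t$ for $t\ge2$, and $P'_{1-j}=\gamma_jP_1$ for $j\ge0$. These variables are a.s.\ positive. By (\ref{eq:rec}) and (\ref{eq:SU}), for $t,n\ge1$ and $x\ge0$,
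\begin{equation}
\MM(P'_t,P'_{t-1},\dots)\le M_t,\qquad\sum_{-\infty<i\le n}\PP_0(P'_i\le x)\le(n+b)x.\label{eq:past}
\end{equation}

Fix $n$ with $p=\PP_0(R_k\le n)>0$, and work on the event $\{R_k\le n\}$. Delete the non-alarm times that lie between alarms. We claim that
\[
\MM(P'_{R_i},P'_{R_{i-1}},\dots,P'_{R_1},P'_{R_1-1},P'_{R_1-2},\dots)\le M_{R_i}\le h\qquad(1\le i\le k).
\]
For $i=1$ this follows from (\ref{eq:past}). For $i\ge2$, the time $R_i-1$ either equals $R_{i-1}$ or is not an alarm time. In both cases $M_{R_{i-1}}\le M_{R_i-1}$. Since $P'_{R_i}=P_{R_i}$, the claim follows by induction from (\ref{eq:rec}).

Let $(X_j)_j$ be the sequence in the claim with $i=k$, multiplied by $(n+b)/p$. Its terms come from distinct times, all at most $n$. Therefore
\[
\sum_j\PP_0(X_j\le x\mid R_k\le n)\le\frac1p\sum_{i\le n}\PP_0\Bigl(P'_i\le\frac{px}{n+b}\Bigr)\le x.
\]
Under the conditional law, $(X_j)_j$ is thus a packing, and the claim shows that $h(n+b)/p$ is feasible. With $\rho=h/\kappa_k$, we conclude that $\PP_0(R_k\le n)\le\rho(n+b)$. It follows that
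\[
\EE_0R_k\ge1+\sum_{n=1}^{\lfloor1/\rho\rfloor}(1-\rho n-\rho b)\ge L(\rho)-b.
\]

\emph{Upper bound.} Let $c$ be feasible, with packing $(X_j)_j$. Sort the tail $(X_j)_{j\ge k-1}$; by (\ref{eq:rec}), this preserves (\ref{eq:feas}). Now put $\rho=h/c$, and let $T=\lceil U/\rho\rceil$ be independent of the packing. Define
\[
P_t=\min\{1,\rho X_{T+k-1-t}\}\quad\text{for }t\le T+k-1,\qquad P_t=1\quad\text{otherwise}.
\]
Each value of $T$ has probability at most $\rho$. Hence, for $x<1$,
\[
\PP(P_t\le x)\le\rho\sum_j\PP(X_j\le x/\rho)\le x,
\]
so (\ref{eq:SU}) holds. Since $T+k-2\ge k-1$ and the tail is sorted,
\[
M_1\le\rho X_{T+k-2}\le\rho\,\MM(X_{T+k-2},X_{T+k-1},\dots).
\]
By (\ref{eq:rec}) and induction, $M_t\le\rho\,\MM(X_{T+k-1-t},X_{T+k-t},\dots)$ for all $t\le T+k-1$. The chart therefore signals at times $T,\dots,T+k-1$, and $\EE R_k\le L(h/c)+k-1$. Let $c$ decrease to $\kappa_k$. \qed

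\subsubsection*{Proof of Proposition \ref{prop:bounds}}

The sequence $X_j=j+U$ is a packing, and $X_{i+j}\le j+k$ for $i<k$. This gives $\kappa_k\le\|J+k\|_r$.

Let $c$ be feasible, with packing $(X_j)_j$. Almost surely some $X_j$ is at most $c$, so (\ref{eq:pack}) gives $c\ge1$. Next, the function $\varphi(x)=x^r/r$ is increasing and of constant sign, and (\ref{eq:feas}) says that
\[
\sum_jw_j\varphi(X_{i+j})\le\varphi(c)\qquad(0\le i<k).
\]
Average these inequalities, with weight $1/(\lambda K)$ for $i=0$ and weight $1/K$ for each other $i$. The coefficient of $\varphi(X_l)$ becomes
\[
\frac1K\Bigl(q^l+\lambda\sum_{i=1}^{\min\{l,k-1\}}q^{l-i}\Bigr)=\PP(V=l).
\]
Taking $V$ independent of the packing, we obtain $\EE\varphi(X_V)\le\varphi(c)$.

The numbers $\PP(X_l\le x)$ lie in $[0,1]$ and sum to at most $x$, while $\PP(V=l)$ is nonincreasing and at most $1/K$. Hence
\[
\PP(X_V\le x)\le\sum_l\PP(V=l)\min\{1,[x-l]_+\}=\PP(V+U\le x)\le x/K.
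\]
Thus $\varphi(c)\ge\EE\varphi(V+U)\ge\EE\varphi(KU)$. Since $\|KU\|_r=K(1+r)^{-1/r}$, the lower bounds follow.

For (\ref{eq:power}), it suffices to apply Lemma \ref{lem:mix} to $G_j(v)=w_j(j+v)^r$. The resulting sequence $X_j=j+U_j$ is a packing with $\MM(X_0,X_1,\dots)=\|J+U\|_r$ a.s. The series in (\ref{eq:power}) then follows by summation by parts. It remains to check the hypotheses of the lemma.

If $r\ge1$, each $G_j$ is convex. For $v\in[0,1]$, convexity gives
\[
(j+v)^r-j^r\ge(jv+v)^r-(jv)^r=v^r\{(j+1)^r-j^r\},
\]
so $\EE G_j(U)-G_j(0)\ge\ell_j/(1+r)$. Convexity also gives $\ell_{j+1}\ge q\ell_j$, and hence $\sum_i\ell_i\ge\ell_j/\lambda$ for every $j$. So (a) holds when $\lambda(1+r)\le1$.

If $0<r<1$, each $G_j$ is concave and $\max_j\ell_j=\lambda$. The tangent at $v=1$ gives $G_j(1)-\EE G_j(U)\ge w_jr(j+1)^{r-1}/2$. So (b) holds under the stated condition. \qed

\subsubsection*{Proof of Proposition \ref{prop:arith}}

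For $\lambda\le1/2$, (\ref{eq:power}) gives $\kappa_1=\EE(J+U)=1/\lambda-1/2$.

For $\lambda\ge3/4$, take $X_0=1-U$ and $X_j=1+2^jU$ for $j\ge1$. The densities sum to at most one everywhere, so this is a packing. Since $2q\le1/2$,
\[
\sum_jw_jX_j=1+\lambda U\Bigl\{\sum_{j\ge1}(2q)^j-1\Bigr\}\le1.
\]
Together with $\kappa_1\ge1$, this gives $\kappa_1=1$.

From now on let $1/2<\lambda<3/4$. Then $0<\theta<\pi/4$, $d\ge1$, and $(d+3)\theta<\pi\le(d+4)\theta$. We build a packing whose weighted sum is constant outside one event, recouple it on that event, and then prove that it is optimal.

\medskip\noindent\emph{Step 1: a recurrence.}
Put $\chi_i=s^{i-1}\sin(i\theta)/\sin\theta$. Since $2s\cos\theta=1$, the addition formulas give
\begin{equation}
\chi_1=\chi_2=1,\quad\chi_3=\lambda,\quad\chi_{i+1}=\chi_i-q\chi_{i-1},\quad\chi_i^2-\chi_{i-1}\chi_{i+1}=q^{i-1}.\label{eq:chi}
\end{equation}
The numbers $\chi_1,\dots,\chi_{d+3}$ are positive. Put $\varepsilon=s^{d+2}$ and $\omega=1/u-1$. The identity
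\[
s\cos\{(d+4)\theta/2\}+s\cos(d\theta/2)=\cos\{(d+2)\theta/2\}
\]
and the sum-to-product formula give
\[
\omega=-s\,\frac{\cos\{(d+4)\theta/2\}}{\cos\{(d+2)\theta/2\}}=s\,\frac{\sin\theta-\sin\{(d+3)\theta\}}{\sin\{(d+2)\theta\}}=\frac{\varepsilon-\chi_{d+3}}{\chi_{d+2}}.
\]
Since $\pi/2\le(d+4)\theta/2<\pi-(d+2)\theta/2$, we have $0\le\omega\le s$. In particular, $0<u\le1$.

Square the relation $\omega\chi_{d+2}+\chi_{d+3}=\varepsilon$, and use the last identity in (\ref{eq:chi}) with $i=d+3$. This yields $\omega^2\chi_{d+2}+2\omega\chi_{d+3}+\chi_{d+4}=0$, that is, $\omega\chi_{d+3}+\chi_{d+4}=-\omega\varepsilon$. Multiplying the two linear relations by $u$, we obtain
\begin{equation}
(1-u)\chi_{d+2}+u\chi_{d+3}=u\varepsilon,\qquad(1-u)\chi_{d+3}+u\chi_{d+4}=-(1-u)\varepsilon.\label{eq:two}
\end{equation}

\medskip\noindent\emph{Step 2: a packing.}
Let $\beta_i=1$ for $i\le0$, and $\beta_i=\chi_{i+3}/\lambda$ for $0\le i\le d$. By (\ref{eq:chi}), the ratios $\beta_{i+1}/\beta_i$, $i<d$, are at most one and are nonincreasing in $i$. Put $\tau=d+u$. For real $t$, let $g(t)=\beta_{\lfloor t\rfloor}$ if $t<\tau$, and $g(t)=0$ otherwise. Define
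\[
z(t)=\int_t^\infty g(v)\,\mathrm dv,\qquad y(t)=z(t)-z(t+1).
\]
The function $y$ is continuous and nonincreasing. It equals one for $t\le0$ and zero for $t\ge\tau$. Let $\Theta\in[0,\tau]$ satisfy $\PP(\Theta>t)=y(t)$, so that its density is $g(t)-g(t+1)$. For $t\in[0,\tau]$, put
\[
\xi_0(t)=1-y(t),\qquad\xi_j(t)=1+z(t-j+1)\quad(j\ge1).
\]
The variable $\xi_0(\Theta)$ is uniform on $(0,1)$. The densities of $\Theta-j+1$, $j\ge1$, have the telescoping sum $g$, and $z$ maps the measure $g(t)\,\mathrm dt$ to Lebesgue measure on $(0,\infty)$. Hence
\begin{equation}
\sum_{j\ge0}\PP\{\xi_j(\Theta)\le x\}=x\quad\text{for all }x\ge0.\label{eq:exact}
\end{equation}

\medskip\noindent\emph{Step 3: its weighted sum.}
Write
\[
W(t)=\sum_{j\ge1}w_jz(t-j+1),\qquad H(t)=\sum_{j\ge0}w_j\xi_j(t)=1-\lambda y(t)+W(t),
\]
and note that $W(t)=\lambda qz(t)+qW(t-1)$. For non-integer $t\in(0,\tau)$ and $i=\lfloor t\rfloor$, we have $-W'(t)=q\chi_{i+2}$. Indeed, both sides equal $q$ when $i=0$, and the inductive step is $q\chi_{i+3}+q^2\chi_{i+1}=q\chi_{i+2}$. Apart from finitely many points, therefore,
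\[
H'(t)=\chi_{i+3}-\lambda g(t+1)-q\chi_{i+2}=\chi_{i+4}-\lambda g(t+1).
\]
This vanishes for $t<\tau-1$. So $H$ equals a constant $c_*$ on $[0,\tau-1]$. It then has slope $\chi_{d+3}$ on $[\tau-1,d]$, of length $1-u$, and slope $\chi_{d+4}$ on $[d,\tau]$, of length $u$.

Put $\zeta=y(\tau-1)=z(\tau-1)$. By (\ref{eq:two}), $\lambda\zeta=u\varepsilon$ and $H(\tau)=c_*-(1-u)\varepsilon$. Hence
\begin{equation}
W(\tau-1)=c_*-1+u\varepsilon,\qquad W(\tau-1)-W(\tau)=\varepsilon.\label{eq:W}
\end{equation}
Since $z(\tau)=0$, we also have $W(\tau)=qW(\tau-1)$. Thus $W(\tau-1)=\varepsilon/\lambda$, and
\[
c_*=1+\varepsilon(1/\lambda-u),
\]
which is the value claimed for $\kappa_1$.

The density of $\Theta$ is $\chi_{d+2}/\lambda$ on $(\tau-1,d)$ and $\chi_{d+3}/\lambda$ on $(d,\tau)$. Integrating, and using (\ref{eq:two}) again, gives
\begin{equation}
\EE\{H(\Theta)-c_*\}=\frac{\chi_{d+3}}{2\lambda}\bigl\{(1-u)^2\chi_{d+2}+2u(1-u)\chi_{d+3}+u^2\chi_{d+4}\bigr\}=0.\label{eq:mean}
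\end{equation}

\medskip\noindent\emph{Step 4: $c_*$ is feasible.}
Outside the event $\mathbb B=\{\Theta>\tau-1\}$ we already have $H(\Theta)=c_*$. Let $G_j$ be the quantile function of $w_j\xi_j(\Theta)$, conditional on $\mathbb B$. We check condition (b) of Lemma \ref{lem:mix}.

Given $\mathbb B$, the variable $y(\Theta)=z(\Theta)$ is uniform on $(0,\zeta)$. So $G_0(v)=\lambda(1-\zeta+\zeta v)$. For $j\ge1$, we have $G_j(v)=w_j\xi_j(t)$, where $t\in[\tau-1,\tau]$ solves $z(t)=\zeta v$. As $v$ increases, the slope of $G_j$ is first $w_j\zeta\beta_{d-j+1}/\beta_d$ and then, if $u<1$, $w_j\zeta\beta_{d-j}/\beta_{d-1}$. Since the ratios $\beta_{i+1}/\beta_i$ are nonincreasing, $G_j$ is concave. By (\ref{eq:W}) and (\ref{eq:mean}),
\[
\sum_jG_j(1)=1+W(\tau-1)=c_*+\lambda\zeta,\qquad\sum_j\EE G_j(U)=c_*.
\]

It remains to show that every $\ell_j$ is at most $\lambda\zeta$. We have $\ell_0=\lambda\zeta$, and $\ell_j=w_jy(\tau-j)$ for $j\ge1$. In particular, $\ell_1=q\lambda\zeta$, and $\ell_{j+1}\ge q\ell_j$ for $j\ge1$. Also, (\ref{eq:W}) gives $\sum_{j\ge1}\ell_j=\varepsilon=(1+\omega)\lambda\zeta$. Therefore, for $j\ge2$,
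\[
\ell_j\le\lambda\sum_{i\ge2}\ell_i\le\lambda(1+s-s^2)\,\lambda\zeta\le\tfrac34\cdot\tfrac54\,\lambda\zeta<\lambda\zeta.
\]
Lemma \ref{lem:mix} now provides a coupling of the conditional marginals whose weighted sum is $c_*$. Use this coupling on $\mathbb B$, and keep $(\xi_j(\Theta))_j$ off $\mathbb B$. The marginals, and hence (\ref{eq:exact}), are unchanged. Thus $\kappa_1\le c_*$.

\medskip\noindent\emph{Step 5: no smaller number is feasible.}
Put $t_m=\tau-m$, and define the intervals
\begin{align*}
\mathbb I_m&=[1-y(t_m),\,1-y(t_{m-1})]&&(1\le m\le d+1),\\
\mathbb J_m&=[1+z(t_{m-1}),\,1+z(t_m)]&&(m\ge1).
\end{align*}
From left to right, $\mathbb I_{d+1},\dots,\mathbb I_1$ tile $[0,1]$, and $\mathbb J_1,\mathbb J_2,\dots$ tile $[1,\infty)$. For $m>d$, the interval $\mathbb J_m$ has length one. Let $f$ be the continuous function on $[0,\infty)$ that vanishes at infinity, has slope $-\lambda q^m$ on $\mathbb I_m$, and has slope $-\lambda q^{m+1}$ on $\mathbb J_m$. It is positive and decreasing, and it decays geometrically.

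For $1\le m\le d+1$, put $\psi_{m,j}(x)=f(x)+q^mw_jx$ and $\mathbb T_m=[t_m,t_{m-1}]\cap[0,\tau]$. The function $\psi_{m,0}$ is constant on $\mathbb I_m$, and $\psi_{m,j}$ is constant on $\mathbb J_{m+j-1}$ for $j\ge1$. If $t\in\mathbb T_m$, then $\xi_0(t)\in\mathbb I_m$ and $\xi_j(t)\in\mathbb J_{m+j-1}$. So, with $F(t)=\sum_jf(\xi_j(t))$, the function $F+q^mH$ is constant on $\mathbb T_m$.

Consecutive intervals $\mathbb T_m$ share an endpoint, and $H=c_*$ on $\mathbb T_2\cup\dots\cup\mathbb T_{d+1}=[0,\tau-1]$. Hence $F$ equals a constant $C$ on $[0,\tau-1]$, and $F=C-q(H-c_*)$ on $\mathbb T_1$. Together with (\ref{eq:exact}) and (\ref{eq:mean}), this gives
\begin{equation}
\sum_j\psi_{m,j}(\xi_j(t))=C+q^mc_*\quad(t\in\mathbb T_m),\qquad\int_0^\infty f(x)\,\mathrm dx=\EE F(\Theta)=C.\label{eq:C}
\end{equation}

Now let $0<x_0\le x_1\le\cdots$. Choose $m$ with $x_0\in\mathbb I_m$, or take $m=1$ if $x_0>1$. Fix any $t\in\mathbb T_m$. We claim that $\psi_{m,j}(x_j)\ge\psi_{m,j}(\xi_j(t))$ for every $j$.

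For $j=0$, this holds because $\psi_{m,0}$ is constant on $\mathbb I_m$ and $\psi_{1,0}$ is increasing on $[1,\infty)$. For $j\ge1$, the slope of $\psi_{m,j}$ is $\lambda(q^{m+j}-q^i)<0$ on each $\mathbb I_i$ with $i\le m$, and is $\lambda(q^{m+j}-q^{i+1})$ on $\mathbb J_i$. Its minimum over $[\min\mathbb I_m,\infty)$ is therefore attained on $\mathbb J_{m+j-1}$. Since $x_j\ge x_0\ge\min\mathbb I_m$, the claim follows. Summing over $j$ and using (\ref{eq:C}), we obtain
\[
\sum_jf(x_j)+q^m\sum_jw_jx_j\ge C+q^mc_*.
\]

Suppose that some $c<c_*$ were feasible, and sort the corresponding packing $(X_j)_j$. The last inequality gives $\sum_jf(X_j)\ge C+q^{d+1}(c_*-c)>C$ a.s. On the other hand, (\ref{eq:pack}) and (\ref{eq:C}) give
\[
\EE\sum_jf(X_j)=\int_0^\infty\{-f'(x)\}\sum_j\PP(X_j\le x)\,\mathrm dx\le\int_0^\infty\{-f'(x)\}\,x\,\mathrm dx=C.
\]
This contradiction proves that $\kappa_1=c_*$. \qed

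\end{document}
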